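\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Swap}{\textnormal{\textsc{SwapTopK}}}
\newcommand{\Window}{\textnormal{\textsc{WindowTopK}}}
\newcommand{\Local}{\textnormal{\textsc{LocalTopK}}}
\newcommand{\Stable}{\textnormal{\textsc{StableTopK}}}

\title{Private-K-Selection without a Gap:\\ Instance-Optimal Error from Near-Ties}
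\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Stable{} algorithm of Zhu and Wang releases an unordered top-$k$ set under $\delta$-approximate $\rho$-zCDP when the gap after the $k$-th count is at least of order $\sqrt{\log(1/\delta)/\rho}$. We remove the need for a gap. Consider the candidates within distance $t$ of the other side of the top-$k$ boundary. Suppose there are $N$ of them, with $s$ on the less crowded side. Our polynomial-time algorithm has error below $t$, with probability $1-\delta$, as soon as
\[
t\sqrt\rho\ \gtrsim\ \sqrt{s}\,\log(eN/s)+\sqrt{\log(1/\delta)}.
\]
It is not told $s$, $N$ or $t$, and neither $k$ nor the number of candidates enters the bound. The large-gap guarantee is the case $s=0$. For small $\rho$ and $\delta$, we prove a lower bound that matches up to a constant in a neighborhood of every dataset without a large gap. We also sharpen the worst-case error of private top-$k$ selection, and give a tight bound on the gap needed for exact release when the algorithm chooses $k$.
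\end{abstract}

\section{Introduction}

In private top-$k$ selection, each user votes for any number of $m$ candidates, and an analyst wants the $k$ candidates with the most votes. The task arises in heavy hitter discovery, in feature selection and in the aggregation of multi-label predictions. We study the version in which the answer is an \emph{unordered} set. The error of a set is the largest amount by which an excluded count exceeds an included one.

Under $\rho$-zCDP, repeated use of the exponential mechanism has error $O(\sqrt{k/\rho}\log m)$. \citet{ZW22} showed that a gap between the $k$-th and $(k+1)$-st counts can remove this cost. Their \Stable{} algorithm chooses $k$ privately and satisfies $\delta$-approximate $\rho$-zCDP. Their main theorem says that it returns the exact set with probability $1-\delta$ if the gap at the chosen $k$ exceeds $1+2\sqrt{2\log(1/\delta)/\rho}$.

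Is the gap what makes such data easy? Consider the sorted counts
\[
[\,1000,\ 999,\ \dots,\ \underbrace{503,\ 502,\ 501\ \big|\ 500,\ 499,\ 498}_{\text{near-ties at }k=500},\ \dots,\ 2,\ 1\,].
\]
Every gap is one, so the stability test fails at every $k$. Yet only the candidates near the bar are in doubt, and one would like to pay for those alone. The obstacle is that their identities are private, as are the identities of the candidates safely above them.

We overcome this by clipping the counts around the boundary and running a symmetric selection algorithm on a window of ranks. A candidate that enters the window when one user changes has the same clipped count as a candidate that leaves it, so only the size of the window needs a private test. Our contributions are as follows. Write $L=\log(1/\delta)$.
\begin{enumerate}
\item We extend the guarantee of \Stable{} to all histograms (Theorem~\ref{thm:main}). For fixed $k$, the error is determined by the near-ties alone. On a staircase like the one above it is $O(1/\rho+\sqrt{L/\rho})$ for all $k$ and $m$.
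\item We show that this error is optimal up to a constant, in a neighborhood of each dataset, for small $\rho$ and $\delta$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}).
\item We give a $\rho$-zCDP algorithm with worst-case error $O((\sqrt k\log(em/k)+\sqrt{\log(1/\beta)})/\sqrt\rho)$ at failure probability $\beta$, for $k\le m/2$ (Theorem~\ref{thm:swap}).
\item When $k$ may be chosen from a public set $\cK$, we show that a gap of order $(\log|\cK|+\sqrt L)/\sqrt\rho$ \emph{anywhere} in $\cK$ suffices for exact release, and that this is tight in general (Proposition~\ref{prop:adaptive}).
\end{enumerate}

\noindent\textbf{Related work and novelty.}
Iterative and one-shot algorithms for top-$k$ selection appear in \citet{DR19} and \citet{QSZ21}. The best earlier worst-case bound we know for general $k$ is Theorem~5 of \citet{CLNSS23}. It gives error $O((\sqrt{kL}\log m+\log(1/\beta))/\epsilon)$ with probability $1-\beta$ under $(\epsilon,\delta)$-DP. \citet{SU17} proved a worst-case lower bound of order $\sqrt k\log m$ when $k$ is much smaller than $m$. Our lower bound adapts their Beta-prior fingerprinting argument to approximate zCDP and places it next to an arbitrary dataset. The neighborhood benchmark is in the spirit of \citet{AD20}.

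Among data-dependent methods, \citet{CWGM20} and \citet{ZW22} test for a gap, following propose-test-release \citep{DL09}. The closest predecessor of our algorithm is the large margin mechanism of \citet{CHS14}, which treats $k=1$; see also the stable selection results of \citet{BDRS18} and \citet{CLNSS23}. From that mechanism we take the idea of certifying the number of near-ties without releasing their identities. Paying only for queries near a threshold is also the purpose of BetweenThresholds \citep{BSU17} and target charging \citep{CL23}. To our knowledge, no earlier work gives a gap-free top-$k$ bound independent of both $k$ and $m$, or a matching lower bound around each dataset.

Two of our tools have known origins. Our schedule of swaps is modeled on the iterative correction of query answers by \citet{GKM21}. Boosting confidence by repetition and conditioning follows \citet{LT19}, \citet{PS22} and \citet{CLNSS23}; we use a soft acceptance rule to obtain Gaussian tails under zCDP.

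\section{Preliminary}

A dataset $D$ is a multiset of vote vectors in $\{0,1\}^m$, and the histogram $h=h(D)$ is their sum. Neighboring datasets differ by adding or removing one user. Our upper bounds use only that neighbors satisfy $\|h-h'\|_\infty\le1$, so they hold for arbitrary scores of sensitivity one.

\noindent\textbf{Symbols and notations.}
The sorted counts are $h_{(1)}\ge\dots\ge h_{(m)}$, with ties broken by index. We put $h_{(0)}=\infty$ and $h_{(m+1)}=-\infty$. The $k$-th gap is $q_k=h_{(k)}-h_{(k+1)}$. The error of a set $S$ is
\[
\err_h(S)=\Big(\max_{j\notin S}h_j-\min_{i\in S}h_i\Big)_+ .
\]
It has sensitivity $2$, and it vanishes exactly when $S$ is a top-$|S|$ set. A refusal $\perp$ has infinite error. Logarithms are natural, and $c,C_0,C_1,C_2,C_3,C_*$ are positive absolute constants. Throughout, $0<\rho\le1$, $0<\delta\le1/4$ and $L=\log(1/\delta)$.

\begin{definition}[zCDP and approximate zCDP \citep{BS16}]
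Two distributions are \emph{$\rho$-close} if their R\'enyi divergences of order $\alpha$, in both directions, are at most $\alpha\rho$ for all $\alpha>1$. An algorithm is $\rho$-zCDP if its output laws on neighbors are $\rho$-close. It is $\delta$-approximate $\rho$-zCDP if, for each pair of neighbors, the output laws become $\rho$-close after each run is conditioned on an event of probability at least $1-\delta$ over its coins.
\end{definition}

Equivalently, the two output laws can be written as
\begin{equation}\label{eq:mix}
P=(1-\delta)P_0+\delta P_1,\qquad P'=(1-\delta)P_0'+\delta P_1',
\end{equation}
where $P_0$ and $P_0'$ are $\rho$-close. This implies $(\rho+2\sqrt{\rho L},2\delta)$-DP.

\begin{lemma}[\citealp{BS16}]\label{lem:basic}
Closeness is preserved by common post-processing, and its parameters add under adaptive composition. Two laws with likelihood ratio in $[e^{-\epsilon},e^\epsilon]$ are $\epsilon^2/2$-close. The laws $\cN(v,\sigma^2)$ and $\cN(v',\sigma^2)$ are $(v-v')^2/(2\sigma^2)$-close.
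\end{lemma}

The following quantity takes the place of the gap.

\begin{definition}[Near-ties]
For $k\in[m-1]$ and $t\ge0$, let
\[
a_k(t)=\#\{i\le k:h_{(i)}\le h_{(k+1)}+t\},\qquad b_k(t)=\#\{i>k:h_{(i)}\ge h_{(k)}-t\}.
\]
Put $\Phi_k(t)=\Phi(a_k(t),b_k(t))$, where $\Phi(0,0)=0$ and, for $A,B\ge1$,
\[
\Phi(A,B)=\sqrt s\,\log\frac{e(A+B)}{s},\qquad s=\min\{A,B\}.
\]
\end{definition}

Both $a_k(t)$ and $b_k(t)$ vanish if $q_k>t$, and both are positive otherwise. Differentiation shows that $\Phi$ increases in each argument. Since $\sqrt s\ge\log s$, we also have $\Phi(A,B)\ge\max\{1,\log(A+B)\}$ for $A,B\ge1$.

\section{Methods}

Section~\ref{sec:swap} selects $A$ out of $A+B$ publicly known candidates. Section~\ref{sec:window} applies this to a window of ranks whose members are private. Section~\ref{sec:main} finds the window and proves the main theorem, and Section~\ref{sec:opt} gives the lower bounds.

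\subsection{Selection from a public set of candidates}\label{sec:swap}

Algorithm~\ref{alg:swap} starts from a random set and repairs it by swaps. Each phase halves a bound on the number of badly placed candidates. Later phases need fewer swaps and can afford more accurate ones, so the errors of the phases form a convergent series. The last few mistakes are removed by one exponential mechanism \citep{MT07} over sets, with a loss like that of \citet{SL22}. A rejection step then controls the tail. The constants $C_0\ge1$ and $C_1$ come from Lemmas~\ref{lem:reweight} and~\ref{lem:proposal} in the appendix.

\begin{algorithm}[ht]
\caption{$\Swap(z,A,\rho)$}\label{alg:swap}
\begin{algorithmic}[1]
\STATE \textbf{Input} Scores $z\in\R^N$, size $A\in[N-1]$, budget $\rho$. Let $B=N-A$.
\STATE \textbf{If} $A>B$, \textbf{return} the complement of $\Swap(-z,B,\rho)$.
\STATE Set $s=A$, $\eta=\rho/C_0$, $\ell_0=\lceil\log_2s\rceil$ and $E_0=C_1\Phi(A,B)/\sqrt\eta$.
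\STATE Draw a uniformly random set $S$ of size $s$.\label{line:start}
\FOR{$\ell=1,\dots,\ell_0$}
\STATE Set $r_\ell=2^{\ell_0-\ell}$ and $\lambda_\ell=\ell^{-1}\sqrt{\eta/(128r_\ell)}$.
\STATE Repeat $8r_\ell$ times: draw $j\notin S$ with probability $\propto e^{\lambda_\ell z_j}$, draw $i\in S$ with probability $\propto e^{-\lambda_\ell z_i}$, and replace $i$ by $j$ in $S$.
\ENDFOR
\STATE Draw $O$ among the sets within three swaps of $S$, with probability $\propto e^{-\sqrt\eta\,\err_z(O)/4}$.\label{line:end}
\STATE \textbf{Return} $O$ with probability $\exp(-\eta(\err_z(O)-E_0)_+^2)$. Otherwise go to line~\ref{line:start}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:swap}
The output laws of Algorithm~\ref{alg:swap} on $z$ and $z'$ are $\rho$-close whenever $\|z-z'\|_\infty\le1$. For all $u\ge0$, the output satisfies
\[
\Pr\Big[\err_z(O)>C_2\frac{\Phi(A,B)+u}{\sqrt\rho}\Big]\le2e^{-u^2}.
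\]
The algorithm runs in expected polynomial time. It is \emph{symmetric}: relabeling the input coordinates relabels the output law in the same way.
\end{theorem}

\begin{proof}
Symmetry is clear from the description. Since $\err_{-z}(O^c)=\err_z(O)$, we may assume $A\le B$. Let $P_z$ be the law of one proposal, produced by lines~\ref{line:start}--\ref{line:end}. By Lemma~\ref{lem:basic}, each draw in phase $\ell$ costs $2\lambda_\ell^2$, so the phase costs $32r_\ell\lambda_\ell^2=\eta/(4\ell^2)$. Line~\ref{line:end} costs $\eta/2$. Hence $P_z$ and $P_{z'}$ are $\eta$-close.

Lemma~\ref{lem:proposal} gives $P_z[\err_z\le E_0]\ge1/2$, so a proposal is accepted with probability at least $1/2$. The output law is $Q_z\propto P_ze^{-y_z^2}$, where $y_z=\sqrt\eta(\err_z-E_0)_+$. As $|y_z-y_{z'}|\le2\sqrt\eta$, Lemma~\ref{lem:reweight} shows that $Q_z$ and $Q_{z'}$ are $C_0\eta$-close, and $C_0\eta=\rho$. Finally, $Q_z\le2P_ze^{-y_z^2}$ gives $Q_z[y_z>u]\le2e^{-u^2}$, which implies the tail bound.
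\end{proof}

\subsection{Selection from a private window}\label{sec:window}

A \emph{window} is a triple $\omega=(k,A,B)$ in which either $A=B=0$, or $1\le A\le k$ and $1\le B\le m-k$. It stands for the ranks $k-A+1,\dots,k+B$. Its \emph{margin} is
\[
\mu_\omega(h)=\min\{h_{(k-A)}-h_{(k+1)},\ h_{(k)}-h_{(k+B+1)}\}.
\]
The margin is identically infinite or has sensitivity at most $2$. It equals $q_k$ when $A=B=0$, and in general
\begin{equation}\label{eq:margin}
\mu_\omega(h)>t\quad\Longleftrightarrow\quad a_k(t)\le A\ \text{ and }\ b_k(t)\le B.
\end{equation}

\begin{algorithm}[ht]
\caption{$\Window(h,\omega,R,\rho)$}\label{alg:window}
\begin{algorithmic}[1]
\STATE \textbf{Input} Histogram $h$, window $\omega=(k,A,B)$, radius $R>0$, budget $\rho$.
\STATE In sorted order, let $H$ be the first $k-A$ candidates, $I$ the next $A+B$, and $V$ the rest.
\STATE Set $x_i=h_i-(h_{(k)}+h_{(k+1)})/2$. For $i\in I$, let $z_i$ be $x_i$ clipped to $[-R,R]$.
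\STATE Set $O=\Swap(z/2,A,\rho)\subseteq I$, or $O=\emptyset$ if $I$ is empty.
\STATE \textbf{Return} the unordered set $H\cup O$.
\end{algorithmic}
\end{algorithm}

One user can change the sets $H$ and $I$ in Algorithm~\ref{alg:window} substantially. The next lemma shows that these changes cancel in the union $H\cup O$. Primes denote objects computed from $h'$, and we put $\err_z(\emptyset)=0$.

\begin{lemma}[Localization]\label{lem:local}
Suppose $\|h-h'\|_\infty\le1$ and $\mu_\omega(h),\mu_\omega(h')>2R+4$. There is a bijection $\pi:I\to I'$ with $|z_i-z'_{\pi(i)}|\le2$ for all $i\in I$, such that every $O\subseteq I$ of size $A$ satisfies the following.
\begin{enumerate}
\item[(a)] If $\err_z(O)<R$, then $\err_h(H\cup O)\le\err_z(O)$.
\item[(b)] If $\err_z(O)<R$ or $\err_{z'}(\pi(O))<R$, then $H\cup O=H'\cup\pi(O)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The margin assumption gives $x>R+2$ on $H$ and $x<-R-2$ on $V$, and likewise for $h'$. Since $\|x-x'\|_\infty\le2$, the sets $H\cap V'$ and $H'\cap V$ are empty. Therefore
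\[
I\setminus I'=(H'\setminus H)\cup(V'\setminus V),\qquad I'\setminus I=(H\setminus H')\cup(V\setminus V').
\]
Let $\pi$ fix $I\cap I'$, map $H'\setminus H$ onto $H\setminus H'$, and map $V'\setminus V$ onto $V\setminus V'$. This is possible because $|H|=|H'|$ and $|V|=|V'|$. On $H'\setminus H$ we have $z_i=z'_{\pi(i)}=R$. On $V'\setminus V$ we have $z_i=z'_{\pi(i)}=-R$. On $I\cap I'$ the clipped scores differ by at most $2$.

Suppose $\err_z(O)<R$. The first $A$ members of $I$ have $z\ge0$, and the last $B$ have $z\le0$. If $O$ missed a member with $z=R$, it would contain one of the last $B$ and have error at least $R$. So $O$ contains every member with $z=R$. In the same way, it contains no member with $z=-R$.

For (a), take $j\notin H\cup O$ and $i\in H\cup O$ with $x_j>x_i$. By the last paragraph, $-R<x_i<x_j<R$. Both candidates are thus in $I$ and unclipped, so $x_j-x_i\le\err_z(O)$.

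For (b), the same paragraph shows that $O$ contains $H'\setminus H$ and avoids $V'\setminus V$. Then both unions equal $H\cup H'\cup(O\cap I')$. The case $\err_{z'}(\pi(O))<R$ follows by exchanging $h$ and $h'$.
\end{proof}

\subsection{Stable Top-$k$ selection without a gap}\label{sec:main}

Let $\cK\subseteq[m-1]$ be a nonempty public set of admissible sizes. A fixed $k$ corresponds to $\cK=\{k\}$, and a freely chosen $k$ to $\cK=[m-1]$. Put
\[
\Lambda=\sqrt L+\log|\cK|,\qquad T_j=2^j\Lambda.
\]
Let $J$ be the least $j\ge1$ with $T_j\ge\max_{k\in\cK}\Phi(k,m-k)$. Algorithm~\ref{alg:main} searches the scales $j=0,\dots,J$ for a window with a large margin.

At scale $0$ it considers $\cW_0=\{(k,0,0):k\in\cK\}$. For $j\ge1$, the family $\cW_j$ contains, for each $k\in\cK$, the windows $(k,A,B)$ with $(A,B)$ coordinatewise maximal subject to $\Phi(A,B)\le T_j$. Such a pair is nonzero, as $\Phi(1,1)<2\le T_j$. It is determined by the position and value of its smaller coordinate, and that value is at most $T_j^2$. Hence, for every $j$,
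\begin{equation}\label{eq:count}
|\cW_j|\le2T_j^2|\cK|.
\end{equation}

\begin{algorithm}[ht]
\caption{\Local: private $k$-selection without a gap}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input} Histogram $h$, admissible sizes $\cK$, parameters $\rho,\delta$. Set $\eta=\rho/(2C_0)$.
\FOR{$j=0,\dots,J$}
\STATE Set $\eta_j=2^{-j-2}\eta$, $R_j=C_3T_j/\sqrt\eta$, and $g_\omega=\min\{\mu_\omega(h),5R_j\}$ for $\omega\in\cW_j$.
\STATE Choose $\omega_j$ by $\Swap(g/2,1,\eta_j)$, or take the only window if $|\cW_j|=1$.
\STATE Draw $Z_j\sim\cN(0,2/\eta_j)$.
\STATE \textbf{If} $g_{\omega_j}+Z_j\ge4R_j$, \textbf{return} $\Window(h,\omega_j,R_j,\eta)$.
\ENDFOR
\STATE \textbf{Return} $\perp$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
For suitable absolute constants $C_3$ and $C_*$, Algorithm~\ref{alg:main} is $\delta$-approximate $\rho$-zCDP and runs in expected time polynomial in $m$. On every histogram, with probability at least $1-\delta$, it returns a set $S$ with $|S|\in\cK$ and the following properties.
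\begin{enumerate}
\item[(a)] For every $k\in\cK$ and $t\ge0$ such that
\begin{equation}\label{eq:cond}
t\sqrt\rho\ge C_*\big(\Phi_k(t)+\sqrt L+\log|\cK|\big),
\end{equation}
we have $\err_h(S)<C_*(\Phi_k(t)+\Lambda)/\sqrt\rho\le t$.
\item[(b)] If $\max_{k\in\cK}q_k>C_*\Lambda/\sqrt\rho$, then $S$ is the exact top-$|S|$ set.
\end{enumerate}
\end{theorem}

\begin{proof}
There are $O(\log m)$ scales and polynomially many windows, so the running time follows from Theorem~\ref{thm:swap}.

\emph{Accurate runs.} Call a run \emph{accurate} if, at each scale that it reaches,
\[
g_{\omega_j}\ge\max_{\omega\in\cW_j}g_\omega-R_j/2\qquad\text{and}\qquad|Z_j|\le R_j/2,
\]
and if its call to \Window{}, when there is one, has $\err_z(O)<R_j$.

Let $\delta_j=2^{-j-3}\delta$ and $u_j=\sqrt{\log(2/\delta_j)}$. By Theorem~\ref{thm:swap}, the selection at scale $j$ loses at most $2C_2(\log(e|\cW_j|)+u_j)/\sqrt{\eta_j}$, except with probability $\delta_j$. Also $|Z_j|\le2u_j/\sqrt{\eta_j}$, except with probability $\delta_j$. By \eqref{eq:count}, both bounds are
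\[
O\big(2^{j/2}(\Lambda+j)/\sqrt\eta\big)=O(T_j/\sqrt\eta).
\]
The call to \Window{} has $\err_z(O)\le2C_2(T_j+\sqrt{\log(4/\delta)})/\sqrt\eta=O(T_j/\sqrt\eta)$, except with probability $\delta/2$. None of the implied constants depends on $C_3$. For a large enough $C_3\ge5$, a run is therefore accurate with probability at least $1-2\sum_j\delta_j-\delta/2\ge1-\delta$.

If an accurate run on $h$ passes the test at scale $j$, then $\mu_{\omega_j}(h)\ge3.5R_j$. Since $R_j\ge5$,
\begin{equation}\label{eq:safe}
\mu_{\omega_j}(h),\ \mu_{\omega_j}(h')>2R_j+4
\end{equation}
for every $h'$ with $\|h-h'\|_\infty\le1$.

\emph{Privacy.} Fix neighbors $h,h'$. Let $\theta$ be the list of chosen windows and test outcomes. Each selection and each test at scale $j$ costs $\eta_j$, and $2\sum_j\eta_j\le\eta$. So the two laws of $\theta$ are $\eta$-close.

Call $\theta$ \emph{safe} if it ends with a pass for which \eqref{eq:safe} holds. For each safe $\theta$, fix a bijection $\pi$ from Lemma~\ref{lem:local}. We attach a record to each run, for the analysis only. If $\theta$ is safe, the run on $h$ has record $(\theta,O)$ and the run on $h'$ has record $(\theta,\pi^{-1}(O'))$. Otherwise the record is $\theta$ alone.

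By symmetry, given a safe $\theta$ with a nonempty window, $\pi^{-1}(O')$ has the law of \Swap{} on $(z'\circ\pi)/2$. This input is within distance one of $z/2$. By Theorem~\ref{thm:swap} and composition, the two laws of the record are $2\eta$-close.

Let $G$ consist of the records in which no test passes, together with the safe records $(\theta,O)$ for which $H\cup O=H'\cup\pi(O)$. By \eqref{eq:safe} and Lemma~\ref{lem:local}(b), an accurate run on either input has its record in $G$. Thus $G$ has probability at least $1-\delta$ under both laws. Lemma~\ref{lem:reweight}, with $y=y'=0$, shows that the laws conditioned on $G$ are $2C_0\eta$-close, and $2C_0\eta=\rho$. On $G$, the two outputs are the same function of the record. This proves the privacy claim.

\emph{Utility.} Consider an accurate run, and let $k,t$ satisfy \eqref{eq:cond}. Such a pair exists because $\Phi_k$ is bounded. Put $j^*=0$ if $\Phi_k(t)=0$. Otherwise let $j^*$ be the least $j\ge1$ with $T_j\ge\Phi_k(t)$. Then $j^*\le J$ and $T_{j^*}\le2(\Phi_k(t)+\Lambda)$. With $C_*=10C_3\sqrt{2C_0}$, this gives
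\[
5R_{j^*}\le C_*(\Phi_k(t)+\Lambda)/\sqrt\rho\le t.
\]
Some window $(k,A,B)\in\cW_{j^*}$ has $A\ge a_k(t)$ and $B\ge b_k(t)$. By \eqref{eq:margin}, its score is $5R_{j^*}$, so the test at scale $j^*$ passes if it is reached. The run therefore stops at some $j\le j^*$. By \eqref{eq:safe} and Lemma~\ref{lem:local}(a), the error is below $R_j\le R_{j^*}$. This proves (a).

For (b), take $t=C_*\Lambda/\sqrt\rho$ and a $k$ with $q_k>t$. Then $j^*=0$, the chosen window is empty, and the output is the top set $H$.
\end{proof}

\textbf{Utility comparison.}
\emph{With a gap.} For a given $k$, part (b) recovers the gap condition of \citet{ZW22} up to a constant. For adaptive $k$, their guarantee is conditional on the chosen value. If one gap is $\Gamma$ and the others vanish, their unregularized selection step misses it with probability $(m-2)/(m-2+e^{\sqrt\rho\,\Gamma})$. An overall failure probability of order $\delta$ then needs $\Gamma$ of order $(\log m+L)/\sqrt\rho$. Part (b) needs only $(\log m+\sqrt L)/\sqrt\rho$.

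\emph{Without a gap.} If all gaps equal one, \Stable{} returns $\perp$ with probability at least $1-\delta$, and its fixed-$k$ variant falls back on the iterated exponential mechanism. Here $a_k(t),b_k(t)\le t$, so $\Phi_k(t)\le2\sqrt t$. For fixed $k$, part (a) gives error $O(1/\rho+\sqrt{L/\rho})$.

\emph{For $k=1$.} With $N$ near-maximizers, the large margin mechanism has error $O((\log N+L)/\sqrt\rho)$ at failure probability $\delta$, when calibrated to $\delta$-approximate $\rho$-zCDP. Part (a) gives $O((\log N+\sqrt L)/\sqrt\rho)$.

\emph{In the worst case.} Fix $k\le m/2$ and $\epsilon\le1$, and take $\rho=\epsilon^2/(9L)$. Since $\Phi_k(t)\le\Phi(k,m-k)$, we obtain $(\epsilon,2\delta)$-DP with error $O((\sqrt{kL}\log(em/k)+L)/\epsilon)$. This replaces $\log m$ by $\log(em/k)$ in the bound of \citet{CLNSS23} at $\beta=\delta$.

\textbf{What about the constants?}
We have not optimized $C_*$, and it is much larger than the constant in \Stable. The two guarantees can be combined. Run \Stable{} with budget $(1-\xi)\rho$, and run \Local{} with budget $\xi\rho$ if the answer is $\perp$. The combination is $2\delta$-approximate $\rho$-zCDP, and it keeps the gap threshold of \Stable{} up to a factor $(1-\xi)^{-1/2}$.

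\subsection{Optimality with a fixed $k$ and with an adaptive $k$}\label{sec:opt}

The next theorem shows that near-ties are costly for every algorithm, even one designed with the dataset $D$ in mind. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\delta\le\rho\le c$, let $D$ be any dataset, and let $k\in[m-1]$. Let $t$ be an integer with $\max\{1,q_k\}\le t\le c/\delta$. For every $\delta$-approximate $\rho$-zCDP algorithm $\cM$ that returns a set of size $k$ or $\perp$, there is a dataset $D'$, obtained by adding at most $3t$ users to $D$, such that
\[
\Pr\Big[\err_{h(D')}(\cM(D'))\ge c\min\Big\{t,\frac{\Phi_k(t)+\sqrt L}{\sqrt\rho}\Big\}\Big]\ge\sqrt\delta .
\]
Here $q_k$ and $\Phi_k$ are computed from $D$. If $\Phi_k(t)\ge\sqrt L$, the probability is at least $1/400$.
\end{theorem}

\begin{corollary}[Instance optimality]\label{cor:opt}
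Fix $D$ and $\cK=\{k\}$, and let $t^*$ be the least positive integer satisfying \eqref{eq:cond}. With probability at least $1-\delta$, \Local{} has error below $t^*$, and it is exact if $q_k\ge t^*$.

Suppose instead that $q_k<t^*$, and that $\delta\le\rho\le c$ and $\delta t^*\le c$. Then every $\delta$-approximate $\rho$-zCDP algorithm has error $\Omega(t^*)$, with probability at least $\sqrt\delta>\delta$, on some dataset within $3t^*$ users of $D$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:main}(a), since any set of size $k$ other than the top one has error at least $q_k$. For the second, note that $t^*\ge C_*\ge2$ and apply Theorem~\ref{thm:lower} with $t=t^*-1$. By minimality of $t^*$, we have $(\Phi_k(t)+\sqrt L)/\sqrt\rho>t/C_*$.
\end{proof}

\textbf{Why a neighborhood?}
The corollary compares our error at $D$ with the worst error of a competitor near $D$. An algorithm that always prints the top-$k$ set of $D$ is perfectly private, and has error at most $r$ after $r$ users are added. So no lower bound of order $t^*$ can hold on a neighborhood of radius $o(t^*)$.

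The price for choosing $k$ is also unavoidable in general. The proof is again in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:adaptive}
Let $m$ be even, $\cK=\{1,3,\dots,m-1\}$ and $\delta\le\rho\le c$. Suppose a $\delta$-approximate $\rho$-zCDP algorithm returns an exact top set with size in $\cK$, with probability at least $1-\delta$, whenever $\max_{k\in\cK}q_k\ge\Gamma$. Then $\Gamma\ge(\log|\cK|+\sqrt L)/(200\sqrt\rho)$.
\end{proposition}

\section{Conclusion}

The cost of releasing an unordered top-$k$ set is governed by the near-ties at its boundary, and a large gap is the case in which there are none. One algorithm attains this cost on every histogram. Our optimality statements hold up to constants, for approximate zCDP with small $\rho$ and $\delta$, at failure probability $\delta$. They do not assert optimality among all $(\epsilon,\delta)$-DP algorithms. The results are theoretical, and smaller constants would be needed for uses such as multi-label PATE.

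\begin{thebibliography}{99}
\bibitem[Asi and Duchi(2020)]{AD20} H.~Asi and J.~Duchi. Near instance-optimality in differential privacy. arXiv preprint, 2020.
\bibitem[Bun and Steinke(2016)]{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem[Bun et~al.(2017)]{BSU17} M.~Bun, T.~Steinke and J.~Ullman. Make up your mind: the price of online queries in differential privacy. \emph{SODA}, 2017.
\bibitem[Bun et~al.(2018)]{BDRS18} M.~Bun, C.~Dwork, G.~Rothblum and T.~Steinke. Composable and versatile privacy via truncated CDP. \emph{STOC}, 2018.
\bibitem[Carvalho et~al.(2020)]{CWGM20} R.~S. Carvalho, K.~Wang, L.~Gondara and C.~Miao. Differentially private top-$k$ selection via stability on unknown domain. \emph{UAI}, 2020.
\bibitem[Chaudhuri et~al.(2014)]{CHS14} K.~Chaudhuri, D.~Hsu and S.~Song. The large margin mechanism for differentially private maximization. \emph{NeurIPS}, 2014. arXiv:1409.2177.
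\bibitem[Cohen and Lyu(2023)]{CL23} E.~Cohen and X.~Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044, 2023.
\bibitem[Cohen et~al.(2023)]{CLNSS23} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os and U.~Stemmer. Generalized private selection and testing with high confidence. \emph{ITCS}, 2023. arXiv:2211.12063.
\bibitem[Durfee and Rogers(2019)]{DR19} D.~Durfee and R.~Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. \emph{NeurIPS}, 2019.
\bibitem[Dwork and Lei(2009)]{DL09} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem[Ghazi et~al.(2021)]{GKM21} B.~Ghazi, R.~Kumar and P.~Manurangsi. On avoiding the union bound when answering multiple differentially private queries. \emph{COLT}, 2021. arXiv:2012.09116.
\bibitem[Liu and Talwar(2019)]{LT19} J.~Liu and K.~Talwar. Private selection from private candidates. \emph{STOC}, 2019.
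\bibitem[McSherry and Talwar(2007)]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Papernot and Steinke(2022)]{PS22} N.~Papernot and T.~Steinke. Hyperparameter tuning with R\'enyi differential privacy. \emph{ICLR}, 2022.
\bibitem[Qiao et~al.(2021)]{QSZ21} G.~Qiao, W.~Su and L.~Zhang. Oneshot differentially private top-$k$ selection. \emph{ICML}, 2021.
\bibitem[Shekelyan and Loukides(2022)]{SL22} M.~Shekelyan and G.~Loukides. Differentially private top-$k$ selection via canonical Lipschitz mechanism. arXiv:2201.13376, 2022.
\bibitem[Steinke and Ullman(2017)]{SU17} T.~Steinke and J.~Ullman. Tight lower bounds for differentially private selection. \emph{FOCS}, 2017. arXiv:1704.03024.
\bibitem[Vershynin(2018)]{V18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Zhu and Wang(2022)]{ZW22} Y.~Zhu and Y.-X. Wang. Adaptive private-K-selection with adaptive K and application to multi-label PATE. \emph{AISTATS}, 2022. arXiv:2203.16100.
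\end{thebibliography}

\newpage
\appendix
\section*{Organization of the Appendix}

Appendix~\ref{app:rule} proves the rule for conditioning and reweighting that both privacy proofs use. Appendix~\ref{app:swap} analyzes the swaps. Appendix~\ref{app:lower} contains the proofs of the lower bounds.

\section{A conditioning and reweighting rule for zCDP}\label{app:rule}

We use the view of zCDP as a sub-Gaussian bound on the privacy loss \citep{BS16}.

\begin{lemma}\label{lem:reweight}
There is an absolute constant $C_0\ge1$ with the following property. Let $P,P'$ be $\rho$-close laws on a finite set, with $\rho\le1$. Let $G$ be a subset, and let $y,y':G\to[0,\infty)$ satisfy $|y-y'|\le2\sqrt\rho$. Put $w=\mathbf 1_Ge^{-y^2}$ and $w'=\mathbf 1_Ge^{-y'^2}$. If $\E_Pw\ge1/2$ and $\E_{P'}w'\ge1/2$, then the laws $Q\propto Pw$ and $Q'\propto P'w'$ are $C_0\rho$-close.
\end{lemma}

\begin{proof}
The laws $P$ and $P'$ have the same support. Let $U=\log(P/P')$. For every real $\lambda$,
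\[
\E_Pe^{\lambda U}\le e^{\rho(\lambda^2+|\lambda|)}.
\]
This follows from $\mathbb D_{1+\lambda}(P\|P')\le(1+\lambda)\rho$ when $\lambda>0$, from Jensen's inequality when $-1\le\lambda\le0$, and from $\mathbb D_{|\lambda|}(P'\|P)\le|\lambda|\rho$ when $\lambda<-1$. A Chernoff bound gives $P[|U|>\rho+2u\sqrt\rho]\le2e^{-u^2}$.

On $G$, set $X=U+y'^2-y^2$. We have $|y'^2-y^2|\le4y\sqrt\rho+4\rho$. Since $Q\le2Pw$, we have both $Q\le2P$ and $Q[y>u]\le2e^{-u^2}$. Hence
\[
Q\big[|X|>(5+6u)\sqrt\rho\big]\le6e^{-u^2}\qquad(u\ge0).
\]
So $X$ has sub-Gaussian norm $O(\sqrt\rho)$ under $Q$. By centering and the moment generating function bound for sub-Gaussian variables \citep[Lemma~2.6.8 and Proposition~2.5.2]{V18}, there is an absolute $C_0\ge1$ such that
\[
\log\E_Qe^{\lambda X}\le\lambda\,\E_QX+C_0\rho\lambda^2\qquad(\lambda\in\R).
\]
Now $Q'\propto Qe^{-X}$, so $Q/Q'=e^X\,\E_Qe^{-X}$. Therefore
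\[
(\alpha-1)\mathbb D_\alpha(Q\|Q')=\log\E_Qe^{(\alpha-1)X}+(\alpha-1)\log\E_Qe^{-X}\le C_0\rho\,\alpha(\alpha-1),
\]
because the terms in $\E_QX$ cancel. The other direction is symmetric.
\end{proof}

\section{Accuracy of the swap phases}\label{app:swap}

\begin{lemma}\label{lem:proposal}
There is an absolute constant $C_1$ such that, for $s=A\le B$, one proposal of Algorithm~\ref{alg:swap} satisfies $\err_z(O)\le C_1\Phi(A,B)/\sqrt\eta$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Adding a constant to all scores changes nothing, so assume $z_{(s)}=0$. Let $S^*$ be a top-$s$ set, so that $z\ge0$ on $S^*$ and $z\le0$ off it. For $t\ge0$, count the badly placed candidates by
\[
W_t(S)=\#\{j\notin S:z_j>t\}+\#\{i\in S:z_i<-t\}.
\]
They all lie in $S\triangle S^*$, so $W_t(S)\le2|S\setminus S^*|$. One swap increases $W_t$ by at most $2$. Define
\[
\Delta_\ell=\lambda_\ell^{-1}\log(2^{\ell+6}N/r_\ell),\qquad t_0=0,\qquad t_\ell=t_{\ell-1}+2\Delta_\ell.
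\]

\emph{Typical swaps.} Before a swap in phase $\ell$, let $v_+$ be the $r_\ell$-th largest score outside $S$, and let $v_-$ be the $r_\ell$-th smallest score inside $S$. They exist because $r_\ell\le s\le N-s$. Call the swap \emph{typical} if $z_j\ge v_+-\Delta_\ell$ and $z_i\le v_-+\Delta_\ell$.

Comparing weights with those of the $r_\ell$ best choices on each side, a swap is atypical with probability at most $(N/r_\ell)e^{-\lambda_\ell\Delta_\ell}=2^{-\ell-6}$. By Markov's inequality, phase $\ell$ has more than $r_\ell/2$ atypical swaps with probability at most $2^{-\ell-2}$. With probability at least $3/4$ this happens in no phase, and we assume so from now on.

\emph{The invariant.} We claim that $W_{t_\ell}\le3r_\ell$ after phase $\ell$. For $\ell=0$ this holds with $r_0=2^{\ell_0}\ge s$. Consider phase $\ell\ge1$, and write $r=r_\ell$, $\Delta=\Delta_\ell$ and $t=t_\ell-\Delta$. Then $t\ge\max\{t_{\ell-1},\Delta\}$, and the phase starts with $W_t\le6r$. We make three observations.
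\begin{enumerate}
\item[(i)] If $|S\setminus S^*|\ge r$, then $v_+\ge0\ge v_-$. A typical swap then has $z_j\ge-\Delta$ and $z_i\le\Delta$, so it creates no badly placed candidate at level $t$ or $t_\ell$.
\item[(ii)] If $W_{t_\ell}>2r$, then (i) applies, and also $v_+>t_\ell$ or $v_-<-t_\ell$. A typical swap then has $z_j>t$ or $z_i<-t$, so it decreases $W_t$ by at least one.
\item[(iii)] If $|S\setminus S^*|<r$, then after any swap $|S\setminus S^*|\le r$, and so $W_{t_\ell}\le2r$.
\end{enumerate}
If $W_{t_\ell}>2r$ held before each of the $8r$ swaps, then by (ii) the phase would end with $W_t\le6r-7.5r+r<0$. So $W_{t_\ell}\le2r$ at some moment. By (i) and (iii), a typical swap never increases $\max\{W_{t_\ell},2r\}$. The atypical swaps increase it by at most $r$ in total. This proves the claim.

\emph{The last draw.} Put $\tau=t_{\ell_0}$. After all phases, $W_\tau\le3$. Swapping a badly placed candidate with a member of $S\triangle S^*$ on the opposite side decreases $W_\tau$. So some set within three swaps of $S$ has $W_\tau=0$, and its error is at most $2\tau$. Line~\ref{line:end} chooses among at most $(1+s(N-s))^3\le N^6$ sets. With conditional probability at least $3/4$, it therefore gives
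\[
\err_z(O)\le2\tau+4\log(4N^6)/\sqrt\eta.
\]
Finally, $s2^{-\ell}\le r_\ell\le2s2^{-\ell}$, so
\[
\tau\le32\sqrt{s/\eta}\,\sum_{\ell\ge1}\ell\,2^{-\ell/2}\log(2^{2\ell+6}N/s)=O\big(\Phi(A,B)/\sqrt\eta\big).
\]
Since $\log N\le\Phi(A,B)$, the lemma follows.
\end{proof}

\section{Omitted Proofs}\label{app:lower}

In this section $\cM$ is $\delta$-approximate $\rho$-zCDP and $\delta\le\rho\le c$, where $c\le10^{-6}$ is sufficiently small. In particular $L\ge7$.

\begin{lemma}[One user]\label{lem:one}
Let $P,P'$ be the output laws of $\cM$ on neighbors, and let $Y$ be a function of the output with $|Y|\le b$. Then $\E_PY\le\E_{P'}Y+2\sqrt{\rho\,\E_{P'}Y^2}+2\delta b$.
\end{lemma}

\begin{proof}
In \eqref{eq:mix}, we have $\chi^2(P_0\|P_0')\le e^{2\rho}-1\le4\rho$. By Cauchy--Schwarz,
\[
(1-\delta)(\E_{P_0}Y-\E_{P_0'}Y)\le2(1-\delta)\sqrt{\rho\,\E_{P_0'}Y^2}\le2\sqrt{\rho\,\E_{P'}Y^2}.
\]
The components $P_1$ and $P_1'$ contribute at most $2\delta b$.
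\end{proof}

\begin{lemma}[Many users]\label{lem:group}
If a set $F$ of outputs has probability at least $1/2$ on some dataset, then it has probability at least $\sqrt\delta$ after any $n\le\sqrt L/(10\sqrt\rho)$ users are added.
\end{lemma}

\begin{proof}
Write $\epsilon=\sqrt\rho$ and $f(v)=e^{-v^2}$. For $\rho$-close laws, post-processing gives $P_0(F)^\alpha P_0'(F)^{1-\alpha}\le e^{\alpha(\alpha-1)\rho}$. Taking $\alpha=1+v/\epsilon$ shows that $P_0(F)\ge f(v)$ implies $P_0'(F)\ge f(v+\epsilon)$. Also, if $v\ge1$ and $v+\epsilon\le\sqrt{L/2}$, then
\[
f(v)-f(v+\epsilon)\ge\epsilon f(v+\epsilon)\ge\sqrt{\rho\delta}\ge\delta.
\]
Now use \eqref{eq:mix} for one added user. If $P(F)\ge f(v)$, with $v\ge1$ and $v+3\epsilon\le\sqrt{L/2}$, we obtain in turn
\[
P_0(F)\ge f(v+\epsilon),\qquad P_0'(F)\ge f(v+2\epsilon),\qquad P'(F)\ge f(v+3\epsilon).
\]
Start from $v=1$ and iterate $n$ times. This is allowed because $1+3n\epsilon\le1+0.3\sqrt L\le\sqrt{L/2}$. The final probability is at least $f(\sqrt{L/2})=\sqrt\delta$.
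\end{proof}

The next lemma follows the method of \citet{SU17}. We include a proof because we need all $N\ge2s$, the dependence on $\rho$, and a condition on $\delta$ that does not involve $N$.

\begin{lemma}[Fingerprinting]\label{lem:finger}
Suppose $\cM$ selects $s$ out of $N\ge2s$ candidates. Let $n$ be a positive integer with $n\le\Phi(s,N-s)/(400\sqrt\rho)$ and $n\delta\le1/800$. Then, on some dataset of $n$ users, $\cM$ has error at least $n/400$ with probability at least $1/400$.
\end{lemma}

\begin{proof}
Suppose not. Let $\gamma=\log(eN/s)$. Draw independent $p_i\sim\mathrm{Beta}(\gamma,\gamma)$, and then independent votes $X_{ui}\sim\mathrm{Bernoulli}(p_i)$ for $u\in[n]$. Let $O=\cM(X)$, and put $Y_u(S)=\sum_{i\in S}(X_{ui}-p_i)$.

\emph{Upper bound.} Given $p$, the output of $\cM$ with user $u$ removed is independent of $X_u$. On that output, $Y_u$ has mean zero and second moment at most $s/4$. Apply Lemma~\ref{lem:one} for each $(p,X)$, and average using Jensen's inequality. This gives $\E Y_u(O)\le\sqrt{\rho s}+2\delta s$. Since $\E[p_i\mid X,O]=(\gamma+h_i)/(2\gamma+n)$,
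\begin{equation}\label{eq:finger}
\frac{2\gamma}{2\gamma+n}\,\E\sum_{i\in O}\Big(h_i-\frac n2\Big)=\sum_u\E Y_u(O)\le n(\sqrt{\rho s}+2\delta s).
\end{equation}

\emph{Lower bound.} Let $r=\lfloor N/s\rfloor\ge2$ and $\nu(v)=\Pr[p_1>1/2+v]$. The density of $p_1$ at $p$ is at least $(4p(1-p))^{\gamma-1}$. On $[5/8,3/4]$ this is at least $(3/4)^{\gamma-1}\ge\sqrt{s/N}\ge1/r$. Thus $\nu(v)\ge1/(8r)$ for $0\le v\le1/8$. By symmetry of the prior,
\[
\E\max_{i\le r}p_i-\frac12=\int_0^{1/2}\big[1-(1-\nu(v))^r-\nu(v)^r\big]\,dv\ge\frac18\big(1-e^{-1/8}-16^{-2}\big)\ge\frac1{80}.
\]
Here we used that the integrand is nonnegative and increasing as a function of $\nu\in[0,1/2]$.

Form $s$ disjoint groups of $r$ candidates, and take the one with the largest $p_i$ in each. This shows that the sum of the $s$ largest values of $h_i-n/2$ has mean at least $ns/80$. The sum over $O$ falls short of it by at most $s\cdot\err_h(O)$. By assumption, $\E\,\err_h(O)\le n/400+n/400$. So the expectation on the left of \eqref{eq:finger} is at least $ns/160$, and
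\[
\min\Big\{\frac12,\frac\gamma n\Big\}\le\frac{2\gamma}{2\gamma+n}\le160\big(\sqrt{\rho/s}+2\delta\big).
\]
The right side is below $1/2$ because $\delta\le\rho\le10^{-6}$. It is at most $0.8\gamma/n$ by the two assumptions on $n$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a=a_k(t)$ and $b=b_k(t)$, which are positive since $t\ge q_k$. Let $I$ be the set of these $a+b$ near-ties, $H$ the $k-a$ candidates above them, and $V$ the rest. Put $v=h_{(k+1)}+t$. The counts in $I$ lie in $[v-2t,v]$. Those in $H$ exceed $v$, and those in $V$ are below $h_{(k)}-t\le v-t$.

Add $2t$ users who raise every count in $I$ to exactly $v$. Then append any dataset $X$ of votes on $I$. Let all the new users vote for every member of $H$ and for no member of $V$. Call the result $D_X$. In $D_X$, the groups $H$, $I$ and $V$ are separated by more than $t$. So a set of size $k$ with error at most $t$ has the form $H\cup O$, with $O\subseteq I$ and $|O|=a$.

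Let $\widetilde\cM(X)=O$ if $\cM(D_X)$ has this form, and let it be a fixed subset of size $a$ otherwise. Then $\widetilde\cM$ is $\delta$-approximate $\rho$-zCDP, and
\[
\err_{h(D_X)}(\cM(D_X))\ge\min\{t,\ \err_{h(X)}(\widetilde\cM(X))\}.
\]
It remains to find a hard $X$ with at most $t$ users.

Suppose $\Phi_k(t)\ge\sqrt L$. Flipping all votes in $X$ and complementing the output exchanges $a$ and $b$ and preserves the error, so we may assume $a\le b$. Apply Lemma~\ref{lem:finger} with $n=\min\{t,\lfloor\Phi_k(t)/(400\sqrt\rho)\rfloor\}$. It gives error at least $n/400$ with probability at least $1/400\ge\sqrt\delta$.

Suppose $\Phi_k(t)<\sqrt L$. On the empty dataset, $\widetilde\cM$ returns some set $O_1$ of size $a$ with probability at most $1/2$. Let $X$ consist of $n=\min\{t,\lfloor\sqrt L/(10\sqrt\rho)\rfloor\}$ users who vote exactly for $O_1$. By Lemma~\ref{lem:group}, the output differs from $O_1$ with probability at least $\sqrt\delta$, and its error is then $n$.

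In both cases the argument of the floor is at least one. Hence $n$ is at least an absolute constant times $\min\{t,(\Phi_k(t)+\sqrt L)/\sqrt\rho\}$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Group the candidates into $M=|\cK|$ pairs. Given $n$, use fixed users to give both members of pair $i$ the count $(M-i)(n+1)$. After at most $n$ further users, pair $i$ still occupies ranks $2i-1$ and $2i$. An exact top set of size $2i-1$ therefore names a pair $i$ and a sign $\sigma\in\{\pm1\}$, with $\sigma=1$ if it contains the first member of that pair. We post-process every output to such an $(i,\sigma)$, arbitrarily if it does not have this form.

\emph{The term $\sqrt L$.} Take $n=\lfloor\sqrt L/(10\sqrt\rho)\rfloor$. With only the fixed users, some sign is returned with probability at least $1/2$. Add $n$ users who vote, in every pair, for the member indicated by the opposite sign. All gaps in $\cK$ now equal $n$. By Lemma~\ref{lem:group}, the algorithm errs with probability at least $\sqrt\delta>\delta$. Hence $\Gamma>n\ge\sqrt L/(20\sqrt\rho)\ge1$.

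\emph{The term $\log M$.} Put $\epsilon=100\sqrt\rho\le1$, and suppose that $\Gamma\le\log(M/3)/\epsilon$. Let $n$ be odd; we will let it tend to infinity. Each of $n$ users votes for one member of each pair, with $X_{ui}=1$ indicating the first member. Independently for each $i$, draw a half-integer $d_i\in\{-n/2,\dots,n/2\}$ with probability proportional to $w(d)=e^{-\epsilon|d|}$. Then place $n/2+d_i$ ones uniformly at random in column $i$.

The gap in pair $i$ is $2|d_i|$. In the limit, $\Pr[2|d_i|\ge\Gamma]\ge e^{-\epsilon\Gamma}\ge3/M$. So some gap is at least $\Gamma$ with probability at least $1-e^{-3}-o(1)$. For large $n$, the output thus satisfies $\sigma d_i>0$ with probability at least $0.8$.

Let $\varphi_{ui}$ be the conditional mean of $X_{ui}$ given the votes of all other users, and put $Y_u(i,\sigma)=\sigma(X_{ui}-\varphi_{ui})$. On the output computed without user $u$, this has mean zero and second moment at most $1/4$. As before, Lemma~\ref{lem:one} shows that the true output satisfies
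\begin{equation}\label{eq:pair}
\E Y_u\le\sqrt\rho+2\delta\le3\sqrt\rho.
\end{equation}
If the other users have $n/2+d$ ones in column $i$, then
\[
\varphi_{ui}=\frac{w(d+1)(n/2+d+1)}{w(d+1)(n/2+d+1)+w(d)(n/2-d)}\ \longrightarrow\ \psi(d):=\frac{w(d+1)}{w(d+1)+w(d)}.
\]
Hence $\frac1n\sum_u(X_{ui}-\varphi_{ui})$ is a function $g_n(d_i)$, with $|g_n|\le1$, and $g_n$ converges pointwise to $g(d)=(1-\psi(d-1)-\psi(d))/2$. Let $\kappa=\tanh(\epsilon/2)$. The function $g$ is odd, with $g(1/2)=\kappa/4$ and $g(d)=\kappa/2$ for $d\ge3/2$.

The laws of the $d_i$ are tight and $M$ is fixed, so $\E\max_i|g_n(d_i)-g(d_i)|\to0$. Therefore
\[
\frac1n\sum_u\E Y_u=\E[\sigma g_n(d_i)]\ge0.8\cdot\frac\kappa4-0.2\cdot\frac\kappa2-o(1)=\frac\kappa{10}-o(1).
\]
Since $\kappa\ge0.4\epsilon=40\sqrt\rho$, this contradicts \eqref{eq:pair}. So $\Gamma>\log(M/3)/(100\sqrt\rho)$. Averaging the two lower bounds on $\Gamma$ gives $\Gamma\ge(\log M+\sqrt L)/(200\sqrt\rho)$.
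\end{proof}

\end{document}
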